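# A Short Proof of the Schnabel–Eskow Bound for the Modified Cholesky Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

The modified Cholesky factorization of Schnabel and Eskow factors $A+E$, where $A$ is symmetric and $E$ is a non-negative diagonal matrix. Their main theorem bounds $\|E\|_\infty$ in exact arithmetic, and its proof follows both endpoints of every Gerschgorin interval through the second phase of the algorithm. We give a shorter proof that follows one number, the norm $\|\gamma I-A_j\|_\infty$. Here $A_j$ is the submatrix still to be factored and $\gamma$ is the largest magnitude on the diagonal of $A$. A single matrix product shows that this norm cannot increase in the second phase. The norm then bounds every addition to the diagonal, including the one computed from the eigenvalues of the last $2\times2$ submatrix. The theorem is obtained with its original constants.

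## 1. Introduction

Modified Cholesky factorizations go back to Gill and Murray [1974] and Gill, Murray, and Wright [1981]. They replace a symmetric matrix, typically an indefinite Hessian, by a positive definite one in the course of factoring it. Schnabel and Eskow [1990], referred to below as SE90, gave a two-phase algorithm whose perturbation $E$ has an a priori bound that is linear in the dimension. It was revised by Schnabel and Eskow [1999], and Fang and O'Leary [2008] survey these methods and develop further variants.

This paper gives a simpler proof of the main result of SE90, their Theorem 5.3.2. The central assertion of that theorem is that, if the second phase is entered, then

$$\|E\|_\infty\le Gersch+\frac{2\tau}{1-\tau}\,(Gersch+\gamma). \tag{1.1}$$

Here $\tau\in(0,1)$ is a tolerance, and $-Gersch$ is the least lower Gerschgorin bound of the submatrix $S$ passed to the second phase. Our proof rests on the observation that the last factor in (1.1) is a norm:

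$$Gersch+\gamma=\|\gamma I-S\|_\infty .$$

Each iteration of the second phase deletes a row of this shifted matrix and multiplies the result by a matrix of norm one. Both terms of (1.1) can be read off from this fact.

Section 2 states the algorithm and reviews its existing analysis. Section 3 contains the new proof and two small examples, and Section 4 gives conclusions.

Throughout, arithmetic is exact, $A\in R^{n\times n}$ is symmetric, $n\ge2$, and $0<\tau<1$. We write

$$\gamma=\max_i|A_{ii}|,\qquad \xi=\max_{i\ne l}|A_{il}|.$$

The norm $\|\cdot\|_\infty$ is the largest absolute row sum. It is submultiplicative, it is unchanged by symmetric permutations, and it bounds the magnitude of every eigenvalue. Apart from these facts we need only the Cauchy–Schwarz inequality. Numbered results of SE90 are cited from the technical report version.

## 2. The Modified Cholesky Factorization of Schnabel and Eskow

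Let $A_1=A$. At iteration $j$, a symmetric interchange brings the remaining submatrix to the form

$$A_j=\begin{bmatrix}\alpha_j&a_j^T\\ a_j&\hat A_j\end{bmatrix}.$$

A number $\delta_j\ge0$ is chosen. Column $j$ of $L$ receives $L_{jj}=\sqrt{\alpha_j+\delta_j}$, with $a_j/L_{jj}$ below it, and

$$A_{j+1}=\hat A_j-\frac{a_ja_j^T}{\alpha_j+\delta_j}. \tag{2.1}$$

The outcome is $LL^T=P(A+E)P^T$, where $P$ records the interchanges and $PEP^T=\operatorname{diag}(\delta_1,\dots,\delta_n)$. The $\delta_j$ are chosen as follows.

**Algorithm 2.1 (SE90).**

*Phase One.* For $j=1,2,\dots,n$, pivot on the largest diagonal element of $A_j$ and test whether

$$\alpha_j>0\quad\text{and every diagonal element of }\ \hat A_j-a_ja_j^T/\alpha_j\ \text{ is at least }\tau\gamma. \tag{2.2}$$

If so, perform the iteration with $\delta_j=0$. If not, set $k=j-1$ and go to Phase Two.

*Phase Two.* Starting from $\delta_k=0$, for $j=k+1,\dots,n-2$ choose a diagonal pivot and perform the iteration with

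$$\delta_j=\max\bigl\{\delta_{j-1},\ -\alpha_j+\max\{\|a_j\|_1,\ \tau\gamma\}\bigr\}. \tag{2.3}$$

Then compute the eigenvalues $\lambda_{lo}\le\lambda_{hi}$ of the $2\times2$ matrix $A_{n-1}$, and finish with

$$\delta_{n-1}=\delta_n=\max\Bigl\{\delta_{n-2},\ -\lambda_{lo}+\max\Bigl\{\frac{\tau(\lambda_{hi}-\lambda_{lo})}{1-\tau},\ \tau\gamma\Bigr\}\Bigr\}. \tag{2.4}$$

SE90 select the Phase Two pivots from estimated Gerschgorin bounds. We allow any choice.

Two conventions cover inputs on which their pseudocode would divide by zero or take the square root of a negative number. The condition $\alpha_j>0$ is made explicit in (2.2), and $0/0$ is read as $0$. The second convention is needed only if $\gamma=0$, because (2.3) and (2.4) make all Phase Two pivots at least $\tau\gamma$. Note also that if (2.2) holds at $j=n-1$, it holds at $j=n$. Thus $k\le n-2$ whenever Phase Two is entered.

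The analysis of Phase Two in SE90 has four parts.

1. Their Lemma 5.1.1 estimates the change in the diagonal element and in the off-diagonal sum of each row, and deduces that both ends of each Gerschgorin interval move inward.
2. Their Theorem 5.1.2 iterates this for a simplified choice of $\delta_j$.
3. The result is amended for the terms $\delta_{j-1}$ and $\tau\gamma$ in (2.3).
4. A separate estimate, their (5.3.2), treats the eigenvalue step (2.4).

This is the simplest earlier proof that we know.

The effect of elimination on diagonal dominance is a classical subject; see Carlson and Markham [1979] and Liu and Zhang [2005]. The closest antecedent of our argument outside SE90 is Wilkinson's [1961] bound on element growth for diagonally dominant matrices, which shows that absolute column sums do not increase. The case $c=0$ of Lemma 3.1.1 below is essentially his observation. The general case is a weaker statement than the interval lemma of SE90, and could be deduced from it. Our contribution is to show that this weaker statement has an immediate proof, and that with the shift $c=\gamma$ it replaces all four parts above.

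## 3. The New Proof

Section 3.1 gives the norm inequality used for Phase Two. Section 3.2 bounds the submatrix left by Phase One, and Section 3.3 proves the theorem.

### 3.1 Using a shifted norm to control Phase Two

**Lemma 3.1.1.** Let $B=\begin{bmatrix}\alpha&a^T\\ a&\hat B\end{bmatrix}$, let $d\ge\|a\|_1$, and let $\bar B=\hat B-aa^T/d$. Then for every real $c$,

$$\|cI-\bar B\|_\infty\le\|cI-B\|_\infty .$$

**Proof.** We have

$$cI-\bar B=\begin{bmatrix}-a& cI-\hat B\end{bmatrix}\begin{bmatrix}-a^T/d\\ I\end{bmatrix}.$$

The first factor is $cI-B$ without its first row, and the second has norm one. □

### 3.2 The submatrix left by Phase One

Suppose that Phase Two is entered. Write $S=A_{k+1}$ and

$$Gersch=\max_i\Bigl\{\sum_{l\ne i}|S_{il}|-S_{ii}\Bigr\}. \tag{3.2.1}$$

The update (2.1) never increases a diagonal element, so $S_{ii}\le\gamma$. Hence row $i$ of $\gamma I-S$ has absolute sum $\gamma-S_{ii}+\sum_{l\neq i}|S_{il}|$, which gives

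$$\|\gamma I-S\|_\infty=Gersch+\gamma. \tag{3.2.2}$$

The next estimate follows Theorem 5.2.1 of SE90. We include its proof for completeness.

**Lemma 3.2.1.** If $k=0$, then $Gersch\le\gamma+(n-1)\xi$. If $k\ge1$, then $Gersch\le(n-k-1)(\gamma+\xi)$.

**Proof.** If $k=0$, then $S$ is a symmetric permutation of $A$, and the bound is immediate from (3.2.1).

If $k\ge1$, then $S_{ii}\ge0$ by (2.2). By (2.1), $S=F-MM^T$, where $F$ is a principal submatrix of the permuted $A$ and $M$ is the corresponding block of the first $k$ columns of $L$. Row $i$ of $M$ has squared length $F_{ii}-S_{ii}\le\gamma$. The Cauchy–Schwarz inequality then gives $|S_{il}|\le\xi+\gamma$ for $i\ne l$, and each sum in (3.2.1) has $n-k-1$ such terms. □

### 3.3 The complete theorem

**Theorem 3.3.1 (Schnabel and Eskow).** Let $A\in R^{n\times n}$ be symmetric with $n\ge2$, and apply Algorithm 2.1 in exact arithmetic with $0<\tau<1$.

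(a) If $A$ is positive definite and its ordinary Cholesky factorization, pivoted as in Phase One, has $L_{jj}^2\ge\tau\gamma$ for all $j$, then Phase Two is not entered. Whenever Phase Two is not entered, $E=0$.

(b) If Phase Two is entered after $k$ iterations, then $E$ is a non-negative diagonal matrix and

$$\|E\|_\infty\le Gersch+\frac{2\tau}{1-\tau}\,(Gersch+\gamma). \tag{3.3.1}$$

Here $Gersch\le\gamma+(n-1)\xi$ if $k=0$, and $Gersch\le(n-k-1)(\gamma+\xi)$ if $k\ge1$.

**Proof.** (a) In the ordinary factorization, each diagonal element is non-increasing until it becomes a pivot, and each pivot is at least $\tau\gamma>0$. So (2.2) always holds. Phase One adds nothing to the diagonal.

(b) The bounds on $Gersch$ are Lemma 3.2.1. Put $\nu=\|\gamma I-S\|_\infty$, so that $Gersch=\nu-\gamma$ by (3.2.2). Rule (2.3) ensures that $\alpha_j+\delta_j\ge\|a_j\|_1$, so Lemma 3.1.1 gives

$$\|\gamma I-A_j\|_\infty\le\nu,\qquad j=k+1,\dots,n-1 .$$

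In particular, the first row of $\gamma I-A_j$ has absolute sum at most $\nu$, and $\lambda_{lo}$ and $\lambda_{hi}$ lie within $\nu$ of $\gamma$. Therefore

$$\|a_j\|_1-\alpha_j\le\nu-\gamma,\qquad -\lambda_{lo}\le\nu-\gamma,\qquad \lambda_{hi}-\lambda_{lo}\le2\nu. \tag{3.3.2}$$

Substituting in (2.3) and (2.4), we obtain

$$0\le\delta_j\le\max\Bigl\{0,\ \nu-\gamma+\max\Bigl\{\tau\gamma,\ \frac{2\tau\nu}{1-\tau}\Bigr\}\Bigr\}\quad\text{for all }j. \tag{3.3.3}$$

If $\nu\ge(1-\tau)\gamma$, then $2\tau\nu/(1-\tau)\ge2\tau\gamma$ and $\nu-\gamma\ge-\tau\gamma$. Both maxima in (3.3.3) are then attained by their second arguments, and this is (3.3.1).

The case $\nu<(1-\tau)\gamma$ cannot occur. For in that case, with $S$ ordered as in Phase One, the first row of $\gamma I-S$ gives $\alpha_{k+1}>\|a_{k+1}\|_1$. Lemma 3.1.1 with $d=\alpha_{k+1}$ then shows that every diagonal element of $\hat A_{k+1}-a_{k+1}a_{k+1}^T/\alpha_{k+1}$ is at least $\gamma-\nu>\tau\gamma$. So (2.2) would have held at $j=k+1$, contrary to the definition of $k$. □

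We note two points about the wording in SE90. First, for $k=0$ they identify $Gersch$ with their quantity $Maxadd_{GCT}$, which is the positive part of (3.2.1). The right side of (3.3.1) increases with $Gersch$, and the bounds of Lemma 3.2.1 are non-negative, so the theorem holds under either definition. Second, their hypothesis $L_{jj}^2\ge\tau\gamma$ must refer to the unmodified pivots, as it does in (a). For example, $\operatorname{diag}(1,\tau/2)$ is positive definite and is perturbed, although its modified pivots satisfy this inequality.

We close the section with two examples. The matrix used as an illustration in SE90 is

$$A=\begin{bmatrix}1&1&2\\1&1&3\\2&3&1\end{bmatrix}.$$

It has $\gamma=1$ and $k=0$. The absolute row sums of $I-A$ are $3$, $4$ and $5$, so $\nu=5$ and $Gersch=4$. Pivoting on the first row gives $\delta_1=2$, and the product in Lemma 3.1.1 is

$$I-A_2=\begin{bmatrix}-1&0&-3\\-2&-3&0\end{bmatrix}\begin{bmatrix}-1/3&-2/3\\1&0\\0&1\end{bmatrix}=\begin{bmatrix}1/3&-7/3\\-7/3&4/3\end{bmatrix}.$$

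The norm has fallen from $5$ to $11/3$. For small $\tau$ the algorithm ends with $\|E\|_\infty\approx2.22$, against the bound $4+10\tau/(1-\tau)$.

The matrix

$$A=\begin{bmatrix}1&2\\2&1\end{bmatrix}$$

has $\gamma=1$, $k=0$ and $\nu=2$, and its eigenvalues are $\gamma\pm\nu$. All three inequalities in (3.3.2) are equalities, and $\|E\|_\infty=1+4\tau/(1-\tau)$. Thus (3.3.1) is attained for every $\tau$, and its constant cannot be reduced.

## 4. Summary and Conclusions

We have proved the main theorem of SE90, with its original constants, by showing that $\|\gamma I-A_j\|_\infty$ does not increase during Phase Two. The estimate for Phase One is theirs. The simplification lies in Phase Two, where one matrix product replaces the row-by-row comparison of Gerschgorin intervals, and one inequality covers both the ordinary iterations and the final eigenvalue step.

The proof also explains the form of the bound. The eigenvalues of the last submatrix lie in $[\gamma-\nu,\gamma+\nu]$. The first term of (3.3.1) is the shift that moves the left end of this interval to zero. The second is the further shift that makes the ratio of its ends equal to $\tau$.
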